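\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathscr C}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathsf M}
\newcommand{\an}{\mathfrak a}
\newcommand{\ba}{\mathbf a}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{\Large\bf Finite-dimensional reduction and second order optimality conditions for quantum stochastic control systems with Jordan coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract } We study control systems driven by fermion Brownian motion in which the control enters both drift and diffusion, and the noise acts symmetrically from the left and the right. The coefficients are compositions of real affine maps and Weyl-ordered smooth functions, and the initial state is affine in the field. We prove three results. First, with deterministic controls or affine feedbacks, the nonlinear problem is exactly a control problem for ordinary differential equations in the mean and the covariance. Second, for linear dynamics and convex spectral costs, including hard operator constraints, an affine feedback is optimal among all adapted operator-valued controls whenever an optimal control exists. Third, for unconstrained nonlinear systems, at a $C^1$ critical affine feedback whose state covariance has constant rank $r$, the second variation over all adapted controls is decided by a triangular system of $r+2$ matrix Riccati equations. This gives no-gap conditions for local optimality in operator norm. Examples show that the last Riccati equation cannot be omitted, and that one commutator term can destroy the reduction.

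\section{Introduction}

We work on the Clifford probability space $(\Lambda(\mathscr H),\CC,m)$ of \cite{BSW1}. Here $\Lambda(\mathscr H)$ is the antisymmetric Fock space over $\mathscr H=L^2(\R^+)$, with creation and annihilation operators $\an^*(f)$ and $\an(f)$. A \emph{field} is an operator $\Psi(f)=\an^*(f)+\an(f)$ with $f$ real. In terms of the Jordan product $\xi\circ\eta=\frac12(\xi\eta+\eta\xi)$, the anticommutation relations read
\begin{equation}\label{car}
\Psi(f)\circ\Psi(f')=\langle f,f'\rangle\,1 .
\end{equation}
The fields generate the von Neumann algebra $\CC$, and those with $f$ supported in $[0,t]$ generate $\CC_t$. The vacuum state $m$ is a trace. Fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$.

We write $\|\cdot\|_p$ for the norm of $L^p(\CC)$, so that $\|\cdot\|_\infty$ is the operator norm. The subscript $sa$ denotes self-adjoint elements, and the subscript $\mathbb A$ denotes adapted processes. Inner products of tuples are summed over components. Fix $0\le t_0<T$ and $n,k\ge1$. Put $\mathcal U=L^2_{\mathbb A}(t_0,T;L^2(\CC)_{sa}^k)$, and let $\|v\|_{(p)}$ be the $L^p(t_0,T)$-norm of $t\mapsto\|v(t)\|_p$.

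The state $x$ is an $n$-tuple of observables governed by
\begin{equation}\label{state}
\left\{\begin{aligned}
&dx=D(t,x,u)\,dt+\tfrac12\sigma(t,x,u)\,dW+\tfrac12\,dW\,\sigma(t,x,u)\quad\text{in }[t_0,T],\\
&x(t_0)=x_0,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\J(u)=\int_{t_0}^TL(t,x(t),u(t))\,dt+g(x(T)).
\end{equation}
This is the system of Wang and Wang \cite{WW3}, taken for a tuple of observables and with equal left and right noise coefficients.

\smallskip\noindent\textbf{Problem (QOP).} Minimize \eqref{cost} over a prescribed subset of $\mathcal U$.\smallskip

We consider three subsets: the \emph{deterministic} controls $u(t)\in\R^k$, which are those of \cite{WW3}; the \emph{affine feedbacks} $u=\alpha(t)+K(t)x$ with real $\alpha$ and $K$; and the whole of $\mathcal U$.

For classical Brownian motion, control in the diffusion leads to Peng's maximum principle \cite{Pe}. Second order necessary conditions were developed in \cite{ZZ,FZZ}, and in infinite dimensions in \cite{LZZ}. For linear quadratic problems with deterministic coefficients, uniform convexity is characterized by a Riccati equation \cite{SLY}. In fermion fields, quadratic control of quantum flows was studied by Accardi and Boukas \cite{AB}. Wang and Wang studied a maximum principle \cite{WW1} and its operator-valued second order adjoint equation \cite{WW2}, and with Zhao an operator Riccati equation for linear quadratic problems \cite{WWZ}. In \cite{WW3} they gave an integral-type second order necessary condition, with the aim of singling out optimal controls among extremals.

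That aim meets three obstacles. The condition in \cite{WW3} is only necessary. It involves a relaxed transposition solution on the infinite-dimensional space $L^2(\CC)$, so it is hard to check. It also assumes Fr\'echet differentiability on $L^2(\CC)$, which fails even for $x\mapsto\sin x$, as one sees by testing on multiples of projections of small trace.

We remove these obstacles for \emph{Jordan coefficients}: those built from real affine maps and Weyl-ordered smooth functions (Definition \ref{jordan}). This class contains the symmetrically ordered quantization of every classical system whose coefficients are affine maps plus Schwartz functions. We assume that each component of $x_0$ is a scalar plus a field; a scalar initial state is allowed. The results are as follows.

\begin{itemize}
\item \emph{Exact reduction} (Theorem \ref{reduction}). Over deterministic controls or affine feedbacks, Problem (QOP) is a deterministic control problem with a state of dimension $n+n(n+1)/2$. No linearity or convexity is needed.
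\item \emph{Optimality of affine feedback} (Theorem \ref{convex}). Suppose the dynamics are linear and the cost is convex in the sense of (H3), which permits hard bounds on the spectra of states and controls. If an optimal control exists in $\mathcal U$, the one of least norm is an affine function of the current state. With classical noise this fails already for a bounded control \cite{Be}.
\item \emph{No-gap second order conditions} (Theorem \ref{jacobi}). Consider a nonlinear problem without constraints, and a $C^1$ affine feedback that is critical for the reduced problem and has state covariance of constant rank $r$. It is then critical in all bounded adapted directions. The bottom of the spectrum of its second variation on $\mathcal U$ is determined by $r+2$ matrix Riccati equations, solved one after another. Their regular solvability characterizes local quadratic growth in operator norm.
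\end{itemize}

These results do not cover all the data of \cite{WW3}, which allows unequal noise coefficients and general smooth maps of $L^2(\CC)$. Example \ref{area} shows that some restriction is unavoidable. For nonconvex problems over $\mathcal U$ our conclusions are local. Example \ref{sharp} shows that the best affine feedback need not be even locally optimal there.

The proofs combine three ingredients. First, scalars and fields form a Jordan algebra, the spin factor, which both the coefficients and the symmetric noise preserve. Next, the orthogonal projection onto the spin factor decreases convex costs. Finally, Jordan multiplication by $r$ fields splits $L^2(\CC_t)$ into $r+2$ sectors, and we show that the noise moves each sector only into the preceding one.

The static algebra behind this is known. The Weyl calculus is due to Anderson \cite{An}. Positivity of the projection onto a spin factor is due to Effros and St\o rmer \cite{ES}. The representations of Jordan multiplication by fields belong to the theory of meson algebras \cite{Ja}. Covariance formulations are standard in linear quadratic control \cite{Ba}, and our continuation argument for Riccati equations follows the pattern of \cite{SLY}. Finite closures of other kinds are known for monitored quantum systems \cite{SER} and for linear transformations of fermion modes \cite{Te}. To our knowledge, the three theorems above are new.

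Section \ref{prelim} states the assumptions and the properties of Jordan maps. Section \ref{main} proves the theorems and gives the examples.

\section{Preliminaries}\label{prelim}

Let $\Upsilon$ be the parity operator and put $\xi^\pm=\frac12(\xi\pm\Upsilon\xi)$. We identify $L^2(\CC)$ with Fock space by applying operators to the vacuum. Left and right multiplication by $\Psi(f)$ then become $\an^*(f)+\an(f)$ and $(\an^*(f)-\an(f))\Upsilon$. Writing $\M_\xi\eta=\xi\circ\eta$, we obtain
\begin{equation}\label{mult}
\M_{\Psi(f)}\xi=\an^*(f)\xi^++\an(f)\xi^- .
\end{equation}
Future increments of $W$ commute with even elements and anticommute with odd ones. Hence the noise term in \eqref{state} equals $\sigma^+dW$.

We use the It\^o--Clifford isometry \cite{BSW1} and the following consequence of the Pisier--Xu inequalities \cite[Section 4]{PX}. For adapted $\kappa$,
\begin{equation}\label{px}
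\Big\|\int\kappa\,dW\Big\|_2^2=\int\|\kappa\|_2^2\,dt,\qquad
\Big\|\int\kappa\,dW\Big\|_4^2\le\mathcal C\int\|\kappa\|_4^2\,dt .
\end{equation}
Here and below $\mathcal C$ is a generic constant. If $d\xi_i=\mu_i\,dt+\kappa_i\,dW$, the isometry gives
\begin{equation}\label{product}
\tfrac{d}{dt}\langle\xi_1,\xi_2\rangle=\langle\mu_1,\xi_2\rangle+\langle\xi_1,\mu_2\rangle+\langle\kappa_1,\kappa_2\rangle .
\end{equation}

The \emph{spin factor} is the closed real subspace
\[
\V=\{c+\Psi(f):c\in\R,\ f\text{ real}\}\subset L^2(\CC)_{sa},\qquad \V_t=\V\cap\CC_t .
\]
Let $\Pi$ be the orthogonal projection onto $\V$. By \eqref{car}, the law of $c+\Psi(f)$ gives mass $\frac12$ to each of $c\pm\|f\|$. In particular $\|\cdot\|_\infty\le\sqrt2\|\cdot\|_2$ on $\V$. A tuple $z\in\V^d$ has the form $\ba+\varphi$, with \emph{mean} $\ba=m(z)\in\R^d$, a tuple of fields $\varphi$, and \emph{covariance} $Z=(m(\varphi_i\varphi_j))\ge0$.

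\begin{defn}\label{jordan}
A \emph{Weyl function} of a self-adjoint $d$-tuple $z$ is
\[
\mathcal W_\nu(z)=\int_{\R^d}e^{i\gamma\cdot z}\,\nu(d\gamma),
\]
where $\nu$ is a complex measure with $\nu(-B)=\overline{\nu(B)}$ and with all absolute moments finite. A \emph{layer} is a map of tuples, each component of which is a Weyl function plus a real affine function with coefficients of class $C^1$ in $t\in[t_0,T]$. A \emph{Jordan map} is a finite composition of layers. A \emph{Jordan cost} is a function $\langle\Phi_1(t,z),\Phi_2(t,z)\rangle$, where $\Phi_1$ and $\Phi_2$ are Jordan maps.
\end{defn}

Jordan costs include all real quadratic forms and all functions $m(\Phi(t,z))$. Since $4\,\xi\circ\eta=(\xi+\eta)^2-(\xi-\eta)^2$, any expression built from real linear combinations, Jordan products and smooth real functions of single observables agrees, on a given norm-bounded set, with a Jordan map.

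Write $z=(x,u)$. We assume (H1) throughout, together with either (H2) or (H3).
\begin{description}
\item[(H1)] $x_0\in\V_{t_0}^n$. Its mean is $a_0$ and its covariance is $\Sigma_0$.
\item[(H2)] $D$ and $\sigma$ are Jordan maps, and $L$ and $g$ are Jordan costs.
\item[(H3)] $D=A_1x+B_1u+b_1$ and $\sigma=A_2x+B_2u+b_2$, with real, bounded, measurable coefficients. Each of $L$ and $g$ is a finite sum of nonnegative convex Jordan costs and of \emph{spectral terms} $m(\phi(\gamma\cdot z+\gamma_0))$. Here $\phi:\R\to[0,\infty]$ is proper, convex and lower semicontinuous, and $\gamma,\gamma_0$ are real, bounded and measurable in $t$.
\end{description}
A function $\phi$ that is infinite outside an interval imposes a hard constraint on the spectrum of $\gamma\cdot z+\gamma_0$.

\begin{lem}\label{taylor}
A Jordan map $\Phi$ is Lipschitz in $z$ for every norm $\|\cdot\|_p$, uniformly in $t$. Let $\bar z$ and $y$ be bounded self-adjoint tuples, and let $\Theta$ be a Jordan cost or the function $\langle y,\Phi(t,\cdot)\rangle$. Then $\Phi_z(\bar z)$ and $\Theta_{zz}(\bar z)$ are bounded on $L^2$, and for self-adjoint $h\in L^4$,
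\begin{align}
\|\Phi(\bar z+h)-\Phi(\bar z)-\Phi_z(\bar z)h\|_2&\le\mathcal C\|h\|_4^2,\label{t1}\\
\big|\Theta(\bar z+h)-\Theta(\bar z)-\langle\Theta_z(\bar z),h\rangle-\tfrac12\langle\Theta_{zz}(\bar z)h,h\rangle\big|&\le\mathcal C\|h\|_4^2\|h\|_2 .\label{t2}
\end{align}
The constants are uniform in $t$ and for $\bar z,y$ in norm-bounded sets.
\end{lem}

\begin{proof}
On bounded tuples, Duhamel's formula writes the $j$th derivative of $e^{i\gamma\cdot z}$ as an integral of products in which unitaries alternate with the factors $\gamma\cdot h_l$. H\"older's inequality therefore gives, for a layer and uniformly in $t$ and $z$,
\[
\|\Phi^{(j)}(z)(h_1,\dots,h_j)\|_p\le\mathcal C_j\prod_l\|h_l\|_{p_l},\qquad \frac1p=\sum_l\frac1{p_l}\le1 .
\]
The chain rule preserves these bounds. The case $j=1$ gives the Lipschitz property and extends $\Phi$ to $L^p$. Taylor's formula with exponents $(4,4)$ gives \eqref{t1}. With exponents $(4,4,2)$ it gives \eqref{t2} for $\langle y,\Phi\rangle$. Both estimates extend to $h\in L^4$ by density.

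For a Jordan cost, put $\Delta_i=\Phi_i(\bar z+h)-\Phi_i(\bar z)$. The increment of the cost is
\begin{equation}\label{costsplit}
\langle\Phi_1(\bar z),\Delta_2\rangle+\langle\Delta_1,\Phi_2(\bar z)\rangle+\langle\Delta_1,\Delta_2\rangle .
\end{equation}
The first two terms have just been treated. By \eqref{t1}, the third differs from $\langle\Phi_{1,z}h,\Phi_{2,z}h\rangle$ by at most $\mathcal C\|h\|_4^2\|h\|_2$.
\end{proof}

By \eqref{px} and Picard iteration, as in \cite{BSW2}, equation \eqref{state} has a unique self-adjoint solution for each $u\in\mathcal U$. For $p=2,4$ and controls with finite norm $\|\cdot\|_{(p)}$, Gronwall's inequality gives
\begin{equation}\label{stab}
\sup_t\|x(t)-\bar x(t)\|_p\le\mathcal C\|u-\bar u\|_{(p)} .
\end{equation}

\begin{lem}\label{algebra}
Let $\Phi$ be a Jordan map.
\begin{enumerate}
\item[(i)] For $z=\ba+\varphi\in\V^d$ with covariance $Z$,
\[
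\Phi(t,z)=\Phi^0(t,\ba,Z)+\Phi^1(t,\ba,Z)\varphi .
\]
The real functions $\Phi^0,\Phi^1$ are $C^1$ on $\{Z\ge0\}$. They are Lipschitz in $(\ba,Z)$ when $Z$ is bounded, and $\Phi^1$ is bounded.
\item[(ii)] Let $\psi_1,\dots,\psi_n$ be fields, and let the components of $z$ and $y$ lie in the real span of $1,\psi_1,\dots,\psi_n$. Then the entries of $\Phi_z(z)$, of the Hessian of $\langle y,\Phi\rangle$ at $z$, and of the Hessian of a Jordan cost at $z$ are real polynomials of bounded degree in $\M_{\psi_1},\dots,\M_{\psi_n}$. Their coefficients depend continuously on $t$, on the covariance of $\psi$, and on the coordinates of $z$ and $y$. The gradient of a Jordan cost at $z$ has components in the same span.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{car}, $(\gamma\cdot\varphi)^2=\rho^2$ with $\rho^2=\gamma^\top Z\gamma$. Hence
\begin{equation}\label{exp}
e^{i\gamma\cdot z}=e^{i\gamma\cdot\ba}\Big(\cos\rho+i\,\frac{\sin\rho}{\rho}\,\gamma\cdot\varphi\Big).
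\end{equation}
As functions of $\rho^2\ge0$, both $\cos\rho$ and $\rho^{-1}\sin\rho$ are smooth and bounded with all their derivatives. Integrating against $\nu$ proves (i) for a layer. The output has mean $\Phi^0$ and covariance $\Phi^1Z\Phi^{1\top}$, so (i) is stable under composition.

(ii) Let $\mathcal S$ be the complex span of $1,\psi_1,\dots,\psi_n$. The operators $\M_{\psi_i}$ are self-adjoint on $L^2(\CC)$ and preserve $\mathcal S$. Explicitly, if $\Sigma$ is the covariance of $\psi$,
\begin{equation}\label{coord}
\M_{\psi_i}\Big(p+\sum_lq_l\psi_l\Big)=\sum_lq_l\Sigma_{li}+p\,\psi_i .
\end{equation}
We use the identity
\[
\{\xi,h,\xi'\}:=\tfrac12(\xi h\xi'+\xi'h\xi)=(\M_\xi\M_{\xi'}+\M_{\xi'}\M_\xi-\M_{\xi\circ\xi'})h .
\]
Put $U_\theta=e^{i\theta\gamma\cdot z}\in\mathcal S$ and $\eta=\gamma\cdot h$. The first derivative of $e^{i\gamma\cdot z}$ in the direction $h$ is
\[
i\int_0^1U_\theta\,\eta\,U_{1-\theta}\,d\theta=i\int_0^1\{U_\theta,\eta,U_{1-\theta}\}\,d\theta .
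\]
For a single $y\in\mathcal S$, the second derivative of $m(ye^{i\gamma\cdot z})$ is an integral over the simplex $\theta_0+\theta_1+\theta_2=1$:
\[
-2\int m(yU_{\theta_0}\eta U_{\theta_1}\eta U_{\theta_2})\,d\theta
=-2\int m\big(\eta\,\{U_{\theta_1},\eta,\{U_{\theta_2},y,U_{\theta_0}\}\}\big)\,d\theta .
\]
Here we used the trace property and the symmetry $\theta_0\leftrightarrow\theta_2$. Since $\{U_{\theta_2},y,U_{\theta_0}\}\in\mathcal S$, both derivatives are given by polynomials in the $\M_{\psi_i}$. Integrate against $\nu$. The $\M_{\psi_i}$ preserve self-adjointness, so we may replace the coefficients by their real parts. This proves the claim for a layer.

For a composition $\Phi_2(\Phi_1(z))$, the Hessian of the pairing with $y$ is
\[
\Phi_{1,z}^*\,\mathrm{Hess}\langle y,\Phi_2\rangle\,\Phi_{1,z}+\mathrm{Hess}\langle y',\Phi_1\rangle,
\]
where $y'=\Phi_{2,z}^*y$ is frozen. By \eqref{coord}, $y'$ has components in the span. Induction gives the claim for Jordan maps, and \eqref{costsplit} gives it for costs.
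\end{proof}

Thus on the spin factor all our costs depend only on the mean and the covariance. We denote the resulting functions by $L^0$ and $g^0$. For a Jordan cost the function is $\Phi_1^0\cdot\Phi_2^0+\tr(\Phi_1^1Z\Phi_2^{1\top})$. For a spectral term it is
\[
\tfrac12\{\phi(c+\rho)+\phi(c-\rho)\},\qquad c=\gamma\cdot\ba+\gamma_0,\quad\rho^2=\gamma^\top Z\gamma .
\]

\section{Main results}\label{main}

\subsection{Exact reduction}

For an affine feedback $(\alpha,K)$, a vector $a\in\R^n$ and a matrix $\Sigma\ge0$, put
\[
I_K=\begin{pmatrix}I\\K\end{pmatrix},\quad \ba=(a,\alpha+Ka),\quad Z=I_K\Sigma I_K^\top,\quad
\mathcal A=D^1(t,\ba,Z)I_K,\quad s=\sigma^0(t,\ba,Z).
\]

\begin{thm}\label{reduction}
Let (H1) and (H2) hold, and let $\alpha\in L^2(t_0,T;\R^k)$ and $K\in L^\infty(t_0,T;\R^{k\times n})$. Under the feedback $u=\alpha+Kx$, the state is $x(t)=a(t)+\psi(t)\in\V_t^n$. Its mean and covariance form the unique solution with $\Sigma\ge0$ of
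\begin{equation}\label{ode}
\dot a=D^0(t,\ba,Z),\qquad\dot\Sigma=\mathcal A\Sigma+\Sigma\mathcal A^\top+ss^\top,\qquad(a,\Sigma)(t_0)=(a_0,\Sigma_0).
\end{equation}
Moreover,
\begin{equation}\label{psi}
d\psi=\mathcal A\psi\,dt+s\,dW,
\end{equation}
and the cost equals
\[
\J_0(\alpha,K):=\int_{t_0}^TL^0(t,\ba,Z)\,dt+g^0(a(T),\Sigma(T)).
\]
In particular, for any $U\subset\R^k$, Problem (QOP) over deterministic $U$-valued controls coincides with the minimization of $\J_0(\alpha,0)$ subject to \eqref{ode} and $\alpha(t)\in U$.
\end{thm}

\begin{proof}
If $z\in\V_t^{n+k}$, Lemma \ref{algebra}(i) gives $D(t,z),\sigma(t,z)\in\V_t^n$. The even part of an element of $\V$ is its mean. Hence $\sigma^+$ is deterministic, and its stochastic integral is a tuple of fields. The Picard map therefore preserves the closed space of continuous adapted $\V^n$-valued processes, and the solution lies in that space.

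The scalar part of the equation is the equation for $a$, and the field part is \eqref{psi}. Formula \eqref{product} gives the equation for $\Sigma$. By Lemma \ref{algebra}(i), the right side of \eqref{ode} is locally Lipschitz in $(a,\Sigma)$, with a constant integrable in time. This gives uniqueness. The formula for the cost is the definition of $L^0$ and $g^0$.
\end{proof}

\subsection{Convex problems}

Now assume (H3). Each spectral term is convex and lower semicontinuous on $L^2(\CC)_{sa}$. Indeed, it is an increasing limit of trace functionals of Lipschitz convex functions.

\begin{lem}\label{jensen}
Under (H3), $L(t,\Pi z)\le L(t,z)$, and $L^0(t,\ba,Z')\le L^0(t,\ba,Z)$ whenever $0\le Z'\le Z$. The same holds for $g$.
\end{lem}

\begin{proof}
Let $\xi$ be self-adjoint, and write $\Pi\xi=c+\rho e$ with $e$ a field of norm one. The projections $p_\pm=\frac12(1\pm e)$ belong to $\V$. Hence
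\[
c\pm\rho=2m(p_\pm\Pi\xi)=2m(p_\pm\xi).
\]
So $B\mapsto2m(p_\pm\chi_B(\xi))$ are probability measures with means $c\pm\rho$, and their average is the law of $\xi$. Jensen's inequality gives $m(\phi(\Pi\xi))\le m(\phi(\xi))$.

For a convex Jordan cost $\Theta$, the gradient at $\Pi z$ has components in $\V$, by Lemma \ref{algebra}(ii). For bounded $z$ we get
\[
\Theta(z)\ge\Theta(\Pi z)+\langle\Theta_z(\Pi z),z-\Pi z\rangle=\Theta(\Pi z),
\]
and this extends to $L^2$ by continuity.

Finally, choose mutually orthogonal tuples of fields $\varphi',\varphi''$ with covariances $Z'$ and $Z-Z'$. Both $\ba+\varphi'\pm\varphi''$ have covariance $Z$, and their midpoint has covariance $Z'$. Convexity gives the second claim.
\end{proof}

Write the mean and covariance of a pair $(x,u)$ as
\[
\ba=(a,a^u),\qquad Z=\begin{pmatrix}\Sigma&N^\top\\N&R\end{pmatrix}\ge0 .
\]

\noindent\textbf{Problem (M).} Minimize $\int_{t_0}^TL^0(t,\ba,Z)\,dt+g^0(a(T),\Sigma(T))$ over measurable $(a^u,N,R)$ with $a^u\in L^2$, $R\in L^1$ and $Z\ge0$, subject to $(a,\Sigma)(t_0)=(a_0,\Sigma_0)$ and
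\begin{equation}\label{moment}
\left\{\begin{aligned}
\dot a&=A_1a+B_1a^u+b_1,\qquad s=A_2a+B_2a^u+b_2,\\
\dot\Sigma&=A_1\Sigma+\Sigma A_1^\top+B_1N+N^\top B_1^\top+ss^\top .
\end{aligned}\right.
\end{equation}

\begin{thm}\label{convex}
Let (H1) and (H3) hold. Then $\inf_{\mathcal U}\J$ equals the value of Problem (M). If an optimal control of finite cost exists in $\mathcal U$, then the optimal control $\bar u$ of least norm is $\V^k$-valued, its moments solve Problem (M), and
\begin{equation}\label{feedback}
\bar u(t)=a^u(t)+N(t)\Sigma(t)^\dagger\,(\bar x(t)-a(t))\quad\text{for a.e. }t .
\end{equation}
Here $\dagger$ is the Moore--Penrose inverse; the gain may be unbounded where $\Sigma$ degenerates. An optimal control exists if some control has finite cost and $L(t,x,u)\ge c\|u\|_2^2-\mathcal C$ with $c>0$.
\end{thm}

\begin{proof}
\textbf{Step 1: projection.} The map $\Pi$ preserves adaptedness and commutes with real affine maps. The chaos decomposition gives
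\[
\Pi\int\sigma^+dW=\int m(\sigma)\,dW=\int(\Pi\sigma)^+dW .
\]
Hence, if $u$ has state $x$, then $\Pi u$ has state $\Pi x$. Lemma \ref{jensen} gives $\J(\Pi u)\le\J(u)$. By \eqref{product}, the moments of $(\Pi x,\Pi u)$ satisfy \eqref{moment}. So the value of (M) is at most $\inf_{\mathcal U}\J$.

\textbf{Step 2: realization of moments.} Let $(\ba,Z)$ be admissible for (M). Let $Z^\flat$ be $Z$ with the block $R$ replaced by $N\Sigma^\dagger N^\top$. By the Schur complement criterion, $0\le Z^\flat\le Z$. We construct a $\V^k$-valued control $u'$ whose pair has mean $\ba$ and covariance $Z'\le Z^\flat$.

Let $\Omega>0$ solve $\dot\Omega=A_1\Omega+\Omega A_1^\top$ with $\Omega(t_0)=I$, and put $K_\varepsilon=N(\Sigma+\varepsilon\Omega)^{-1}$. This gain is square integrable, since $|N|^2\le\tr\Sigma\,\tr R$. Solve
\[
d\psi_\varepsilon=(A_1+B_1K_\varepsilon)\psi_\varepsilon\,dt+s\,dW,\qquad\psi_\varepsilon(t_0)=x_0-a_0 .
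\]
Then $a+\psi_\varepsilon$ is the state of the control $u_\varepsilon=a^u+K_\varepsilon\psi_\varepsilon$. By \eqref{moment}, $\Sigma+\varepsilon\Omega$ solves the same Lyapunov equation as the covariance of $\psi_\varepsilon$, with a larger initial value. It therefore dominates that covariance. Consequently the covariance of the pair satisfies
\[
Z_\varepsilon\le\begin{pmatrix}\Sigma+\varepsilon\Omega&N^\top\\N&N(\Sigma+\varepsilon\Omega)^{-1}N^\top\end{pmatrix}
\le Z^\flat+\varepsilon\begin{pmatrix}\Omega&0\\0&0\end{pmatrix}.
\]
The last inequality is the Schur complement criterion for its nonnegative right side.

Thus $u_\varepsilon$ is bounded in $\mathcal U$. Let $u'$ be a weak limit as $\varepsilon\to0$. The control-to-state map is affine and continuous. So the $\V^k$-valued controls with prescribed mean and a prescribed upper bound on the joint covariance form a closed convex set, which is weakly closed. It follows that $u'$ has mean $a^u$ and $Z'\le Z^\flat$ a.e. By continuity, also $\Sigma'(T)\le\Sigma(T)$. By Lemma \ref{jensen}, $\J(u')$ is at most the cost of $(\ba,Z)$ in (M). The two values are therefore equal.

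\textbf{Step 3: the feedback law.} The functional $\J$ is convex and lower semicontinuous. This gives existence in the coercive case. In any case the optimal set is closed and convex, so if it is nonempty it has a unique element $\bar u$ of least norm. Step 1 forces $\bar u=\Pi\bar u$.

Apply Step 2 to the moments of $\bar u$. The resulting $u'$ is optimal, and
\[
0\le\|u'\|_{(2)}^2-\|\bar u\|_{(2)}^2\le-\int_{t_0}^T\tr(R-N\Sigma^\dagger N^\top)\,dt .
\]
The integrand is $\|\bar u-a^u-N\Sigma^\dagger(\bar x-a)\|_2^2$. It must vanish a.e., which proves \eqref{feedback}.
\end{proof}

\begin{exa}
Let $dx=u\,dt+dW$, $x(0)=0$ and $\|u(t)\|_\infty\le1$. Minimize $m(\phi(x(T)))$, where $\phi\ge0$ is even and convex. In Problem (M) we have $R\le1$, so $\dot\Sigma\ge1-2\sqrt\Sigma$, and the cost is at least $\phi(\sqrt{\Sigma(T)})$. Equality holds throughout for the linear feedback
\[
u=-x/\rho(t),\qquad\tfrac{d}{dt}\rho^2=1-2\rho,\quad\rho(0)=0,
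\]
which is therefore optimal in $\mathcal U$. It gives $\|x(t)\|_\infty=\rho(t)<\frac12$ for all $t$. With classical noise the corresponding optimal law is nonlinear \cite{Be}, and by Girsanov's theorem no bounded drift confines the state.
\end{exa}

\subsection{Second order conditions over all adapted controls}

Assume (H2). Fix an affine feedback $(\alpha,K)$ of class $C^1$, with pair $\bar z=(\bar x,\bar u)$ and $\bar x=a+\psi$. Call it \emph{critical} if the derivative of $\J_0$ at $(\alpha,K)$ vanishes in every $C^1$ direction. By Theorem \ref{reduction}, this is a property of the reduced problem alone.

Define the Hamiltonian and the adjoint equation by
\begin{gather}
H(t,z)=L(t,z)+\langle y(t),D(t,z)\rangle+\langle Y(t),\sigma(t,z)\rangle,\notag\\
dy=-H_x\,dt+Y\,dW,\qquad y(T)=g_x .\label{adj}
\end{gather}
Our signs are opposite to those of \cite{WW3}. All derivatives are evaluated along $\bar z$. Below $Y$ is scalar, so $\langle Y,\sigma\rangle=\langle Y,\sigma^+\rangle$. For $v\in\mathcal U$, let
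\begin{equation}\label{lin}
d\xi=(D_x\xi+D_uv)\,dt+(\sigma_x\xi+\sigma_uv)^+dW,\qquad\xi(t_0)=0 .
\end{equation}
The second variation is the bounded quadratic form
\[
Q(v)=\int_{t_0}^T\langle H_{zz}(\xi,v),(\xi,v)\rangle\,dt+\langle g_{xx}\xi(T),\xi(T)\rangle .
\]

\begin{lem}\label{expansion}
If $(\alpha,K)$ is critical, then \eqref{adj} has a solution $y=p+q\psi$, $Y=qs$, with real $C^1$ functions $p$ and $q$. Moreover $H_u=0$, and for bounded $v\in\mathcal U$,
\begin{equation}\label{expand}
\big|\J(\bar u+v)-\J(\bar u)-\tfrac12Q(v)\big|\le\mathcal C\|v\|_{(\infty)}\|v\|_{(2)}^2 .
\end{equation}
\end{lem}

\begin{proof}
We first solve \eqref{adj} with $H_x$ replaced by $H_x+K^\top H_u$. Try $y=p+q\psi$. By \eqref{psi},
\[
dy=\{\dot p+(\dot q+q\mathcal A)\psi\}\,dt+qs\,dW .
\]
Take $Y=qs$. By Lemma \ref{algebra} and \eqref{coord}, the components of $H_z$ are combinations of $1,\psi_1,\dots,\psi_n$, with coefficients affine in $(p,q)$ and continuous in $t$. The vector $g_x$ is also such a combination. Matching coefficients gives a linear ordinary differential equation for $(p,q)$, which we solve backwards from $T$.

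Let $(x,u)$ be another pair, and let $\delta$ denote differences from $\bar z$. Applying \eqref{product} to $\langle y,\delta x\rangle$ gives the exact identity
\begin{equation}\label{exact}
\begin{aligned}
\J(u)-\J(\bar u)={}&\int_{t_0}^T\langle H_u,\delta u-K\delta x\rangle\,dt+\int_{t_0}^T\{\delta H-\langle H_z,\delta z\rangle\}\,dt\\
&+\delta g-\langle g_x,\delta x(T)\rangle .
\end{aligned}
\end{equation}
Use the feedback $(\alpha+\varepsilon\alpha',K+\varepsilon K')$. Then $\delta u-K\delta x=\varepsilon(\alpha'+K'x)$. Also $\delta z=O(\varepsilon)$ in $L^2$, and hence in operator norm, because $\delta z$ takes values in $\V^{n+k}$. By Lemma \ref{taylor}, criticality says that
\[
\int_{t_0}^T\langle H_u,\alpha'+K'\bar x\rangle\,dt=0\qquad\text{for all }\alpha',K'\in C^1 .
\]
But $H_u$ itself has the form $\alpha'+K'\bar x$ with continuous coefficients. By approximation, $H_u=0$. In particular $(y,Y)$ solves \eqref{adj}.

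Now take $u=\bar u+v$. By \eqref{stab}, \eqref{t1} and Gronwall's inequality,
\[
\sup_t\|\delta x-\xi\|_2\le\mathcal C\|v\|_{(4)}^2,\qquad\sup_t\|\xi\|_2\le\mathcal C\|v\|_{(2)} .
\]
Since $\bar z$, $y$ and $Y$ are bounded, \eqref{t2} applies in \eqref{exact}. Its remainder is at most $\mathcal C\|v\|_{(4)}^2\|v\|_{(2)}$. So is the error made by replacing $\delta x$ with $\xi$ in the quadratic terms. Finally, $\|v\|_{(4)}^2\le\|v\|_{(\infty)}\|v\|_{(2)}$.
\end{proof}

To analyse $Q$, we make one further assumption.
\begin{description}
\item[(H4)] The covariance $\Sigma(t)$ of $\bar x(t)$ has constant rank $r$ on $(t_0,T]$.
\end{description}
This is automatic if $\Sigma_0$ is invertible, or if $\mathcal A$ and $s$ are real analytic in $t$.

\medskip\noindent\emph{A moving frame.} Let $\dot\Xi=\mathcal A\Xi$ with $\Xi(t_0)=I$. Then $\Xi^{-1}\psi$ is a martingale. Its covariance increases and has constant rank on $(t_0,T]$, so it has constant range. Let the columns of $O$ be an orthonormal basis of that range. Then
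\[
\tilde\psi=O^\top\Xi^{-1}\psi\quad\text{satisfies}\quad d\tilde\psi=\tilde s\,dW,\qquad\tilde s=O^\top\Xi^{-1}s,
\]
and its covariance $G$ is invertible on $(t_0,T]$. Solve $\dot S=-\frac12S\tilde s\tilde s^\top G^{-1}$ with $S(T)=G(T)^{-1/2}$. Differentiation shows that $SGS^\top=I$. Thus $e=S\tilde\psi$ is an orthonormal $r$-tuple of fields $e_i(t)=\Psi(f_i(t))$, and
\begin{equation}\label{frame}
de=-\tfrac12\beta\beta^\top e\,dt+\beta\,dW,\qquad\beta=S\tilde s,\qquad\psi=\Xi OS^{-1}e .
\end{equation}
The function $\beta$ is $C^1$ on $(t_0,T]$.

\medskip\noindent\emph{Sectors.} Let $\Lambda^j=\Lambda^j(\mathbb C^r)$, which is zero for $j<0$ and for $j>r$. Let $\iota_i$ be contraction with the $i$th basis vector, and put
\[
E_j=\Lambda^j\oplus\Lambda^{j+1},\qquad\dim E_j=\binom{r+1}{j+1},\qquad-1\le j\le r .
\]
Consider the Fock space over $L^2(0,t)\ominus\mathrm{span}\{f_i(t)\}$. Let $\mathcal T_t^j$ be its even part when $j$ is even, and its odd part when $j$ is odd. Both parts are nonzero for $t>t_0$. Identifying the basis of $\mathbb C^r$ with $(f_i(t))$, the map $\omega\otimes\eta\mapsto\omega\wedge\eta$ gives
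\begin{equation}\label{sectors}
L^2(\CC_t)=\bigoplus_{j=-1}^rE_j\otimes\mathcal T_t^j .
\end{equation}
The first summand of $E_j$ carries even elements, and the second carries odd ones. By \eqref{mult}, $\M_{e_i(t)}$ preserves each sector and acts on $E_j$ by
\[
(\omega',\omega'')\mapsto(\iota_i\omega'',\iota_i^*\omega').
\]

For a family of matrices $P=(P_j)$, write $\pi_t(P)=\bigoplus_jP_j\otimes I$. By Lemma \ref{algebra}(ii), each $X$ among $D_x,D_u,\sigma_x,\sigma_u,H_{zz},g_{xx}$ has this form. We denote its blocks by $[X]_j$. They are real matrices, continuous in $t\in(t_0,T]$.

Put $\iota=\sum_i\beta_i(t)\iota_i$ and $E_{-2}=\{0\}$. Define four maps on $E_j$, acting componentwise on tuples:
\begin{align*}
\mathsf n(\omega',\omega'')&=(\iota^*\iota\omega',\iota^*\iota\omega'')\in E_j,&
\mathsf t(\omega',\omega'')&=(0,\iota^*\omega')\in E_j,\\
\mathsf c(\omega',\omega'')&=(\iota\omega',-\iota\omega'')\in E_{j-1},&
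\mathsf s(\omega',\omega'')&=(0,\omega')\in E_{j-1}.
\end{align*}
The next lemma is the source of the triangular structure.

\begin{lem}\label{ito}
Let $P_j$ be real symmetric $C^1$ matrices on $E_j^n$, defined on a compact subinterval of $(t_0,T]$. Let $d\xi=\mu\,dt+\kappa^+dW$, where $\xi,\mu,\kappa$ are adapted, square integrable and $L^2(\CC)^n$-valued. Denote components in \eqref{sectors} by a subscript $j$. Then $\langle\xi,\pi_t(P)\xi\rangle$ is absolutely continuous, with derivative
\begin{equation}\label{itof}
\sum_{j=-1}^r\Big\{\langle\xi_j,\dot P_j\xi_j\rangle
+2\,\mathrm{Re}\big\langle\xi_j,P_j\big(\mu_j+\mathsf t\kappa_j-\tfrac12\mathsf n\xi_j\big)\big\rangle
+\big\langle\mathsf s\kappa_j+\mathsf c\xi_j,P_{j-1}(\mathsf s\kappa_j+\mathsf c\xi_j)\big\rangle\Big\},
\end{equation}
where $P_{-2}=0$.
\end{lem}

\begin{proof}
Since $\mathsf s$ and $\mathsf t$ annihilate odd elements, we may assume that $\kappa$ is even. By the product rule we may assume that $P$ is constant.

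The operators $\iota_i,\iota_i^*$ generate all matrices on $\Lambda(\mathbb C^r)$, including its parity. The product of that parity with $\Upsilon$ is the parity of the complementary Fock space. Hence $\pi_t(P)$ is the restriction of a fixed polynomial in $\an(f_i(t))$, $\an^*(f_i(t))$ and $\Upsilon$. We use this polynomial to define $\pi_t(P)$ on the whole Fock space. It is Lipschitz in the frame, in operator norm.

Suppose first that $\mu$ and $\kappa$ are adapted step processes, constant on $[t,t+h]$. Put
\[
w=h^{-1/2}\chi_{[t,t+h]},\qquad\mathfrak d=\an(w),\qquad\mathfrak b=\sum_i\beta_i(t)\an(f_i(t)),\qquad\mathfrak g=\mathfrak d^*\mathfrak b-\mathfrak b^*\mathfrak d .
\]
Then $\xi(t+h)=\xi+h\mu+\sqrt h\,\mathfrak d^*\kappa$, where $\xi=\xi(t)$. By \eqref{frame},
\[
f_i(t+h)=f_i+\sqrt h\,\beta_iw-\tfrac h2\beta_i\sum_l\beta_lf_l+O(h^{3/2}).
\]
Up to $O(h^{3/2})$, this is the image of $f_i$ under the plane rotation whose second quantization is $e^{\sqrt h\mathfrak g}$. Therefore, in operator norm,
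\[
\pi_{t+h}(P)=e^{\sqrt h\mathfrak g}\,\pi_t(P)\,e^{-\sqrt h\mathfrak g}+O(h^{3/2}).
\]
The operator $\mathfrak d$ annihilates $L^2(\CC_t)$. So $\mathfrak g\xi=\mathfrak d^*\mathfrak b\xi$, $\mathfrak g^2\xi=-\mathfrak b^*\mathfrak b\xi$ and $\mathfrak g\mathfrak d^*\kappa=-\mathfrak b^*\kappa$. It follows that
\begin{equation}\label{rot}
e^{-\sqrt h\mathfrak g}\xi(t+h)=\xi+h\big(\mu+\mathfrak b^*\kappa-\tfrac12\mathfrak b^*\mathfrak b\xi\big)+\sqrt h\,\mathfrak d^*(\kappa-\mathfrak b\xi)+O(h^{3/2}).
\end{equation}
Since $\pi_t(P)$ commutes with $\mathfrak d^*\mathfrak d$, the term containing $\mathfrak d^*$ has no cross terms with the first two. The term of order $h$ gives the middle term of \eqref{itof}.

To identify the remaining term, write $\xi_j=(\xi',\xi'')$ and $\kappa_j=(\kappa',0)$. We have
\[
\mathfrak d^*(\omega\wedge\eta)=(-1)^{\deg\omega}\,\omega\wedge(w\wedge\eta),
\]
and $\eta\mapsto w\wedge\eta$ is an isometry that reverses parity. Hence $\mathfrak d^*(\kappa_j-\mathfrak b\xi_j)$ lies in sector $j-1$, with coordinates
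\[
(-1)^j(\iota\xi',\kappa'-\iota\xi'')=(-1)^j(\mathsf s\kappa_j+\mathsf c\xi_j).
\]
This gives the last term of \eqref{itof}.

Thus \eqref{itof} is the right derivative of a continuous function. It is piecewise continuous in $t$, so the integrated identity holds for step processes. Both sides of that identity are continuous in $\mu,\kappa\in L^2_{\mathbb A}$, and the general case follows by density.
\end{proof}

Define the real matrices
\[
\mathbf A_j=[D_x]_j+\mathsf t[\sigma_x]_j-\tfrac12\mathsf n,\quad
\mathbf B_j=[D_u]_j+\mathsf t[\sigma_u]_j,\quad
\mathbf C_j=\mathsf s[\sigma_x]_j+\mathsf c,\quad
\mathbf F_j=\mathsf s[\sigma_u]_j .
\]
For $\lambda\in\R$, consider the following system for $j=-1,0,\dots,r$, with $P_{-2}=0$:
\begin{equation}\label{cascade}
\left\{\begin{aligned}
&\dot P_j+\mathbf A_j^\top P_j+P_j\mathbf A_j+\mathbf C_j^\top P_{j-1}\mathbf C_j+[H_{xx}]_j=\mathbf S_j^\top\mathbf R_j^{-1}\mathbf S_j,\qquad P_j(T)=[g_{xx}]_j,\\
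&\mathbf R_j=[H_{uu}]_j-\lambda I+\mathbf F_j^\top P_{j-1}\mathbf F_j,\\
&\mathbf S_j=[H_{ux}]_j+\mathbf B_j^\top P_j+\mathbf F_j^\top P_{j-1}\mathbf C_j .
\end{aligned}\right.
\end{equation}
A symmetric solution on an interval is \emph{regular} if every $\mathbf R_j$ is positive definite there.

\begin{thm}\label{jacobi}
Let (H1) and (H2) hold, and let $(\alpha,K)$ be a critical $C^1$ affine feedback satisfying (H4). Put
\[
\lambda_*=\inf\{Q(v):v\in\mathcal U,\ \|v\|_{(2)}=1\}.
\]
\begin{enumerate}
\item[(i)] System \eqref{cascade} has a regular solution on $(t_0,T]$ for every $\lambda<\lambda_*$, and for no $\lambda>\lambda_*$.
\item[(ii)] If $\bar u$ is a local minimizer of $\J$ on $\mathcal U$ with respect to $\|\cdot\|_{(\infty)}$, then a regular solution exists on $(t_0,T]$ for every $\lambda<0$.
\item[(iii)] A regular solution exists on $(t_0,T]$ for some $\lambda>0$ if and only if there are $c,\varepsilon>0$ such that
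\[
\J(\bar u+v)\ge\J(\bar u)+c\|v\|_{(2)}^2\qquad\text{for all }v\in\mathcal U\text{ with }\|v\|_{(\infty)}\le\varepsilon .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The coefficients of \eqref{lin} and of $Q$ preserve self-adjointness. Hence the Hermitian extension of $Q$ satisfies $Q(v_1+iv_2)=Q(v_1)+Q(v_2)$ for $v_1,v_2\in\mathcal U$. We may therefore allow non-self-adjoint $v$ without changing $\lambda_*$.

For $\tau>t_0$ and $\zeta\in L^2(\CC_\tau)^n$, let $\xi$ solve \eqref{lin} on $[\tau,T]$ with $\xi(\tau)=\zeta$, and put
\[
Q_\tau^\lambda(\zeta,v)=\int_\tau^T\big\{\langle H_{zz}(\xi,v),(\xi,v)\rangle-\lambda\|v\|_2^2\big\}\,dt+\langle g_{xx}\xi(T),\xi(T)\rangle .
\]

\textbf{Step 1: completion of squares.} Suppose that $P$ is a regular solution on $[\tau,T]$. Along \eqref{lin}, the expressions in Lemma \ref{ito} become
\[
\mu_j+\mathsf t\kappa_j-\tfrac12\mathsf n\xi_j=\mathbf A_j\xi_j+\mathbf B_jv_j,\qquad
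\mathsf s\kappa_j+\mathsf c\xi_j=\mathbf C_j\xi_j+\mathbf F_jv_j .
\]
Combining that lemma with \eqref{cascade} yields
\begin{equation}\label{square}
Q_\tau^\lambda(\zeta,v)=\langle\zeta,\pi_\tau(P(\tau))\zeta\rangle+\sum_j\int_\tau^T\big\|\mathbf R_j^{1/2}(v_j+\mathbf R_j^{-1}\mathbf S_j\xi_j)\big\|^2dt .
\end{equation}
The feedback $v=-\pi_t(\mathbf R^{-1}\mathbf S)\xi$ is bounded, adapted and continuous in $t$, so its closed-loop equation is solvable. Therefore
\begin{equation}\label{value}
\langle\zeta,\pi_\tau(P(\tau))\zeta\rangle=\min_vQ_\tau^\lambda(\zeta,v).
\end{equation}

If $P$ is regular on all of $(t_0,T]$, then \eqref{square} with $\zeta=0$ gives $Q(v)\ge\lambda\|v\|_{(2)}^2$ for every $v$ vanishing near $t_0$. Such $v$ are dense, so $\lambda\le\lambda_*$.

\textbf{Step 2: a bound for $P$.} From now on let $\delta_0=\lambda_*-\lambda>0$. Extending controls by zero to earlier times gives $Q_\tau^\lambda(0,v)\ge\delta_0\|v\|_{(2)}^2$. The forms $Q_\tau^\lambda$ are bounded uniformly in $\tau$, and hence
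\[
\big|\inf_vQ_\tau^\lambda(\zeta,v)\big|\le\mathcal C\|\zeta\|_2^2 .
\]
All the spaces $\mathcal T_\tau^j$ are nonzero. So \eqref{value} gives $|P_j(\tau)|\le\mathcal C$ for every regular solution on $[\tau,T]$, with $\mathcal C$ independent of $\tau$.

\textbf{Step 3: the Legendre inequalities.} Suppose that $P$ is regular on $[\tau,T]$, or that $\tau=T$ and $P(T)$ is the terminal value. We claim that $\mathbf R_j(\tau)\ge\delta_0I$ for all $j$.

Fix $\tau'<\tau$ and $v_0\in L^2(\CC_{\tau'})^k$. For small $h$, use the control $0$ before $\tau-h$, the control $v_0$ on $[\tau-h,\tau]$, and the minimizing feedback after $\tau$. By \eqref{value},
\[
\delta_0h\|v_0\|_2^2\le\int_{\tau-h}^\tau\big\{\langle H_{zz}(\xi,v_0),(\xi,v_0)\rangle-\lambda\|v_0\|_2^2\big\}\,dt+\langle\xi(\tau),\pi_\tau(P(\tau))\xi(\tau)\rangle .
\]
On $[\tau-h,\tau]$ we have $\|\xi\|_2=O(\sqrt h)$. Apply Lemma \ref{ito} on this interval with the constant family $P(\tau)$. The right side becomes
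\[
h\langle v_0,\pi_\tau(\mathbf R(\tau))v_0\rangle+o(h).
\]
Divide by $h$ and let $h\to0$. The vectors $v_0$ under consideration are dense in $L^2(\CC_\tau)^k$, and the claim follows.

\textbf{Step 4: continuation.} Step 3 with $\tau=T$ shows that a regular solution exists near $T$. Let $(\tau_*,T]$ be its maximal interval in $(t_0,T]$. On this interval $P$ is bounded and $\mathbf R_j\ge\delta_0I$. If $\tau_*>t_0$, then $\dot P$ is bounded near $\tau_*$. So $P$ has a limit there, at which $\mathbf R_j\ge\delta_0I$, and the solution continues. This contradiction proves (i).

Bounded controls are dense in $\mathcal U$. By \eqref{expand}, local optimality therefore implies $\lambda_*\ge0$, and quadratic growth is equivalent to $\lambda_*>0$. Assertions (ii) and (iii) now follow from (i).
\end{proof}

\begin{rem}
Once $P_{j-1}$ is known, the $j$th equation in \eqref{cascade} is the Riccati equation of a \emph{deterministic} linear quadratic problem, because $\mathbf R_j$ does not involve $P_j$. As usual, $P_j$ is then a quotient of solutions of a linear Hamiltonian system, and it blows up exactly at a conjugate point. Theorem \ref{jacobi} thus consists of $r+2$ classical Legendre and Jacobi tests. No operator-valued backward equation has to be solved.
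\end{rem}

\subsection{Sharpness}

\begin{exa}\label{sharp}
\emph{The last equation in \eqref{cascade} is needed.} Let $t_0>0$, $r\ge1$, $n=r+1$ and $k=1$. Choose orthonormal fields $e_1,\dots,e_r\in\CC_{t_0}$, and consider
\[
x_i\equiv e_i\quad(i\le r),\qquad dx_n=u^+dW,\quad x_n(t_0)=0 .
\]
Let $\vartheta\in C_c^\infty(\R)$ be real, odd, and equal to the identity on $[-2,2]$. Put
\[
\J(u)=\frac12\Big(r-\frac12\Big)\|u\|_{(2)}^2-\frac12\sum_{i=1}^r\|\vartheta(x_i(T))\circ\vartheta(x_n(T))\|_2^2 .
\]
Then (H1) and (H2) hold. If $u$ is $\V$-valued, $\vartheta(x_n(T))$ is a field orthogonal to every $e_i$, so the sum vanishes. Thus $\bar u=0$ is the unique global minimizer, with quadratic growth, among deterministic controls and among controls generated by affine feedbacks.

At $\bar u=0$ we have $y=0$, $\beta=0$ and $H_{uu}=r-\frac12$. The only nonzero entry of $g_{xx}$ is its $(n,n)$ entry $-\sum_i\M_{e_i}^2$. On the second summand $\Lambda^j$ of $E_{j-1}$, this entry acts as $-j$. The matrices $P_j$ are constant, and for $0\le j\le r$,
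\[
\mathbf R_j=\big(r-\tfrac12-j-\lambda\big)I\ \oplus\ \big(r-\tfrac12-\lambda\big)I\qquad\text{on }\Lambda^j\oplus\Lambda^{j+1}.
\]
Also $\mathbf R_{-1}=r-\frac12-\lambda$. At $\lambda=0$ every test is passed except the one with $j=r$, and $\lambda_*=-\frac12$. So $\bar u$ is not locally optimal in $\mathcal U$. The dynamics here are linear, so the example also shows that convexity cannot be dropped from Theorem \ref{convex}.
\end{exa}

\begin{exa}\label{area}
\emph{One commutator term destroys the reduction.} Consider the self-adjoint linear system
\[
dx_1=dW,\qquad dx_2=\tfrac i2(x_1\,dW-dW\,x_1),\qquad x(0)=0 .
\]
Then $x_2(t)=i\int_0^tW\,dW$. For real $f\in L^2(0,t)$, the anticommutation relations give
\[
[x_2(t),\Psi(f)]=2i\,\Psi(\tilde f),\qquad\tilde f(\tau)=\int_\tau^tf-\int_0^\tau f\quad(0\le\tau\le t).
\]
The map $f\mapsto\tilde f$ raises the degree of a polynomial by exactly one. Start from $x_1(t)=\Psi(\chi_{[0,t]})$ and iterate. The von Neumann algebra generated by $x_1(t)$ and $x_2(t)$ then contains $\Psi(f)$ for every real polynomial $f$ on $[0,t]$. It is therefore all of $\CC_t$. By contrast, the state in Theorem \ref{reduction} generates an algebra of dimension at most $2^n$ at each time.
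\end{exa}

\end{document}
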